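\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ACE}{ACE}
\DeclareMathOperator{\IE}{IE}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{When a latent period identifies contagion effects\\ under unmeasured shared exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When two partners are infected, one may have infected the other, or both may have been exposed to the same source. The nonparametric partnership model of Cai, Loh and Crawford excludes the second explanation by assuming that infection times from outside the partnership are independent given measured covariates. We assume instead that these times are independent and identically distributed given an arbitrary unmeasured variable, and that an infection cannot affect the partner during a latent period of known minimum length $\ell>0$. Later transmission is unrestricted. The risk attributable to the partner is then identified if $\ell$ exceeds a critical lag determined by the shared exposure. If external hazards are bounded away from zero and infinity, it is not identified when $\ell$ is below that lag. The observed distribution determines whether $\ell$ exceeds the critical lag. The lag is zero for shared frailty with a positive baseline hazard and any frailty distribution, and the analyst need not assume such a model. With randomized treatment, positive external hazards, and transmission times independent of external infection times, the same criterion identifies controlled and natural vaccine effects. For arbitrary shared exposure we give bounds that involve no sensitivity parameter, and finite-sample confidence intervals. If there is in fact no shared exposure and the external hazard is bounded away from zero and infinity, the optimal expected length of a valid interval for the external risk, from $N$ untreated partnerships, is of order $\min\{1,(N\ell)^{-1/2}\}$.
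\end{abstract}

\section{Introduction}

People who can infect each other usually also share a neighborhood, a workplace, or a circle of contacts. An infection in one of them is therefore both a possible cause of infection in the other and evidence that both are highly exposed. Randomizing a vaccine does not remove this ambiguity, because the partner's infection is not randomized. The difficulty of separating true from apparent contagion was recognized by Feller \cite{feller}, and Shalizi and Thomas \cite{shalizi} showed how general it is.

Two-person partnerships are the basic setting for defining causal effects under contagion \cite{halloran,vanderweele12}. Cai, Loh and Crawford \cite{clc} identified contagion, susceptibility and infectiousness effects in symmetric partnerships without restricting the dynamics of transmission, and Cai, Kenah and Crawford \cite{ckc} extended the results to larger clusters. Both papers assume that the competing waiting times to infection are independent given measured covariates. The time and identity of the first infection cannot establish this independence \cite{tsiatis}. If it fails, shared exposure is counted as contagion.

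Other approaches to unmeasured confounding of contagion need further input. Sensitivity analyses ask the investigator to bound the strength of confounding \cite{vanderweele11,clark}. Negative control methods require proxies and a completeness condition on the unmeasured variable \cite{miao,egami}. Duration models restrict how heterogeneity enters, through proportional hazards \cite{clayton,oakes,abbring03} or a hitting-time structure \cite{abbring26}. Some restriction is needed: a self-exciting point process can have the same second-order properties as a process driven only by its environment \cite{hawkes}, and for an exponential response it can have the same law \cite{hawkescox}.

In this paper, the restriction comes from the natural history of the disease. A newly infected person does not become infectious at once. Household studies have long used this fact to classify closely spaced cases as co-primary \cite{bailey}. We show that in a symmetric partnership it also measures the confounder. If the external infection times are independent and identically distributed given the shared exposure, their joint survival function is a kernel of inner products, and a latent period of length $\ell$ reveals that kernel within distance $\ell$ of the diagonal. The causal effect of the partner's infection depends on entries farther from the diagonal.

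Our main result, Theorem \ref{thm:id}, locates the threshold in $\ell$ at which an entry becomes identified. Identification above the threshold needs no regularity, and non-identification below it is proved for external hazards bounded away from zero and infinity. Neither randomization nor a model for transmission is needed for the effect of contagion in untreated partnerships. We also obtain bounds that hold on both sides of the threshold, and confidence intervals that do not require knowing which side applies. Identifying the vaccine effects of \cite{clc} takes randomization and one further assumption about transmission, stated in Section \ref{sec:estimands}.

The closest mathematical work concerns extension of positive definite functions and band matrices \cite{krein,dym}, and recovery of a covariance from fragments of curves. Uniqueness is known under analyticity \cite{descary} and under linear predictability \cite{delaigle}. Waghmare and Panaretos \cite{waghmare} characterize uniqueness of the whole kernel when it is given on a chain of overlapping squares. The sufficiency half of our criterion is an entrywise form of these arguments. The necessity half has an additional requirement, since a competing kernel must come from actual survival functions and must be compatible with the entire observed distribution.

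\section{Setting}

Independent partnerships are followed over a period $[0,\tau]$, and everyone is uninfected at time zero. All infection times take values in $(0,\tau]\cup\{\infty\}$, with $\infty$ meaning no infection during follow-up. We write $i$ for either member of a partnership and $j$ for the other. Treatments take values in $\cX=\{0,1\}$, or in $\cX=\{0\}$ if the study has no intervention. The observed data are $\X=(X_1,X_2)$ and the infection times $(T_1,T_2)$. Everything may be read as conditional on measured characteristics of the partnership.

We use the potential outcomes of \cite{clc}. The time at which $i$ would be infected from outside under treatment $x_i$ is $W_i(x_i)$. The infection time of $i$ when treatments are set to $\x=(x_i,x_j)$ and $j$ is infected at time $w$ is $T_i(w,\x)$, and $Y_i(t;w,\x)=\ind{T_i(w,\x)\le t}$. Processes indexed by $w$ are jointly measurable.

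\subsection{Assumptions}

\begin{assumption}[Latent period]\label{as:latent}
For a known $\ell\in(0,\tau]$ and all $w$ and $\x$,
\[ \min\{T_i(w,\x),\,w+\ell\}=\min\{W_i(x_i),\,w+\ell\}. \]
In particular, $T_i(\infty,\x)=W_i(x_i)$.
\end{assumption}
Assumption \ref{as:latent} says that the infection of $j$ has no effect on $i$, through transmission or behavior, for a time $\ell$. Any positive lower bound on the true delay can serve as $\ell$. Afterwards the effect may have any form, and may depend in any way on unmeasured traits of both partners.

\begin{assumption}[Shared exposure]\label{as:shared}
There is a random element $U$ such that, given $U$, the vectors $(W_1(x))_{x\in\cX}$ and $(W_2(x))_{x\in\cX}$ are independent and identically distributed.
\end{assumption}
The variable $U$ is unmeasured and unrestricted. It could be the entire course of an epidemic in the surrounding community. Partners may also have their own unmeasured traits, drawn independently from a distribution that depends on $U$. Independent external infection in a symmetric partnership is the case of constant $U$.

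\begin{assumption}[Randomization and consistency]\label{as:rand}
$\X$ is independent of $U$ and the potential outcomes, every value in $\cX^2$ has positive probability, and $T_i=T_i(W_j(X_j),(X_i,X_j))$.
\end{assumption}
When $\cX=\{0\}$, only the last requirement has content.

Let $S_x(t)=\Pr(W_i(x)>t\mid U)$. We regard it as a vector in the space $L^2(U)$, with inner product $\ip{g}{g'}=\E[gg']$. By Assumption \ref{as:shared},
\begin{equation}\label{eq:R}
R_{xy}(s,t):=\Pr(W_1(x)>s,\,W_2(y)>t)=\ip{S_x(s)}{S_y(t)} .
\end{equation}
Since $S_x(0)=1$, the \emph{external risk} $\Pr(W_i(x)\le t)$ equals $1-R_{xx}(0,t)$. Let $\cM$ be the convex set of all kernels \eqref{eq:R} generated by random survival functions. The \emph{band} is the set of $(s,t)\in[0,\tau]^2$ with $|s-t|\le\ell$.

A quantity is \emph{identified} if it has the same value in every model that satisfies Assumptions \ref{as:latent}--\ref{as:rand} and produces the observed distribution. Unless stated otherwise, conditions placed below on the true model are not imposed on these competing models. We call a model \emph{regular} if, given $U$, each $W_i(x)$ has a hazard on $[0,\tau]$ lying between two nonrandom constants $0<h_0\le h_1<\infty$.

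\section{Identification of the external infection distribution}

A preliminary result describes exactly what the data say about $R$. All proofs are collected in the Appendix.

\begin{lem}\label{lem:band}
Under Assumptions \ref{as:latent}--\ref{as:rand},
\[ R_{xy}(s,t)=\Pr(T_1>s,\,T_2>t\mid \X=(x,y))\qquad\text{whenever }|s-t|\le\ell. \]
Conversely, every $R'\in\cM$ that equals $R$ on the band is the kernel of a model that satisfies these assumptions and has the same observed distribution.
\end{lem}

Thus inner products are known within every window of length $\ell$. To learn $\ip{S_x(s)}{S_y(t)}$ for distant times, one can try to carry the first vector forward and the second backward, through overlapping windows, until they meet. For an interval $J$, let $\cH(J)$ be the closed linear span of $\{S_z(r):z\in\cX,\ r\in J\}$.

\begin{defn}[Critical lag]\label{def:lag}
Fix $x,y\in\cX$ and $0\le s<t\le\tau$. A length $\lambda>0$ is \emph{insufficient} if there are $a,b$ with $s\le a\le b\le t-\lambda$ such that
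\[ S_x(s)\notin\cH([a,a+\lambda])\qquad\text{and}\qquad S_y(t)\notin\cH([b,b+\lambda]). \]
The \emph{critical lag} $\ell^*=\ell^*_{xy}(s,t)$ is the supremum of the insufficient lengths, or zero if there are none.
\end{defn}

Shortening a window can only reduce its span, so every length below $\ell^*$ is insufficient.

\begin{thm}[Threshold for identification]\label{thm:id}
Suppose Assumptions \ref{as:latent}--\ref{as:rand} hold and $t-s>\ell$.
\begin{enumerate}
\item[(i)] If $\ell>\ell^*$, then $R_{xy}(s,t)$ is identified.
\item[(ii)] If $\ell<\ell^*$ and the true model is regular, then $R_{xy}(s,t)$ is not identified, even among regular models.
\item[(iii)] If $\ell>\ell^*$ holds in one model, it holds in every model with the same observed distribution.
\end{enumerate}
\end{thm}

The critical lag is defined through the unmeasured variable, but by part (iii) the condition $\ell>\ell^*$ is a property of the observed distribution. It is therefore not a further assumption that must be defended on subject-matter grounds. In this respect it differs from the completeness conditions of negative control methods.

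\begin{cor}[Critical lags for particular exposures]\label{cor:examples}
Under Assumption \ref{as:shared}:
\begin{enumerate}
\item[(a)] If $S_x(t)=\exp\{-V_xA_x(t)\}$, where the frailties $V_x\ge0$ have any joint distribution and each nonrandom $A_x$ is continuous and strictly increasing with $A_x(0)=0$, then every critical lag is zero.
\item[(b)] If each $t\mapsto S_x(t)$ is real analytic as a map from $[0,\tau]$ to $L^2(U)$, then every critical lag is zero.
\item[(c)] If $U$ takes finitely many values, and the corresponding functions $(x,t)\mapsto S_x(t)$ are linearly independent on $\cX\times J$ for every interval $J$ of length $\lambda$, then every critical lag is at most $\lambda$.
\item[(d)] If the vaccine is all-or-nothing, so that $S_1=1-\theta+\theta S_0$ for a constant $\theta<1$, then $\ell^*_{xy}(0,t)=0$, whatever the shared exposure.
\item[(e)] If $\cX=\{0\}$ and the hazard is constant on each interval $(k-1,k]$, with independent nondegenerate values, then $\ell^*_{00}(0,t)\ge t-2$ for integers $3\le t\le\tau$.
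\end{enumerate}
\end{cor}

It is known that the components of a frailty model can be recovered from bivariate survival data when that model is assumed \cite{oakes}. Part (a) says that if a frailty model happens to be true, then no shared exposure of any other form can explain the data differently, however short the latent period. Part (b) covers seasonal hazards $V\{1+\sin(2\pi t+\phi)\}$ with bounded random amplitude and random phase. Part (e) shows that fresh random shocks to exposure can prevent identification, so bounds are also needed.

A \emph{predictor on} a set $J\subset[0,\tau]$ is a finite formal sum $p=\sum_m c_m[x_m,t_m]$ with real coefficients and all $t_m\in J$. It represents the vector $\sum_m c_mS_{x_m}(t_m)$, and we write $\ip{p}{q}$ and $\|p\|$ for inner products and norms of the represented vectors. By Lemma \ref{lem:band}, $\ip{p}{q}$ is a linear combination of observed probabilities whenever all the times involved are within $\ell$ of each other.

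\begin{thm}[Bounds under arbitrary shared exposure]\label{thm:bounds}
Suppose Assumptions \ref{as:latent}--\ref{as:rand} hold. Let $J_0,\dots,J_n$ be sets with $s\in J_0$ and $t\in J_n$, such that each $J_{k-1}\cup J_k$ has diameter at most $\ell$. Let $p_k$ and $q_k$ be any predictors on $J_k$ with $p_0=[x,s]$ and $q_n=[y,t]$. Then the quantities
\[ \bar R=\sum_{k=1}^{n}\ip{p_{k-1}}{q_k}-\sum_{k=1}^{n-1}\ip{p_k}{q_k},\qquad
B=\sum_{1\le m<k\le n}\|p_{m-1}-p_m\|\,\|q_k-q_{k-1}\| \]
are functions of the observed distribution, and $|R_{xy}(s,t)-\bar R|\le B$.
\end{thm}

As with a doubly robust formula, the error of $\bar R$ is controlled by products of two prediction errors. Here both factors are themselves observable. The formula uses infection status at finitely many times, so it applies to studies with scheduled visits.

\section{Causal estimands}\label{sec:estimands}

The first estimand compares the risk that $i$ actually faces with the risk had $j$ never been infected.

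\begin{defn}[Attributable contagion effect]
$\ACE(t,\x)=\E[Y_i(t;W_j(x_j),\x)-Y_i(t;\infty,\x)]$.
\end{defn}

Under Assumptions \ref{as:latent}--\ref{as:rand},
\begin{equation}\label{eq:ace}
\ACE(t,\x)=R_{x_ix_i}(0,t)-\Pr(T_i>t\mid X_i=x_i,X_j=x_j).
\end{equation}
The last term is observed. Theorems \ref{thm:id} and \ref{thm:bounds} with $s=0$ therefore give the threshold for identification of $\ACE$ and bounds for it, with no exchangeability condition on transmission.

The controlled and natural contagion, susceptibility and infectiousness effects of \cite{clc} are contrasts of $\E[Y_i(t;w,\x)]$ and of $\E[Y_i(t;W_j(y),\x)]$. They concern transmission from infections that did not occur, so they require more. We use the competing-risks structure of pairwise transmission models \cite{kenah,clc}.

\begin{assumption}[Independent transmission]\label{as:trans}
$T_i(w,\x)=\min\{W_i(x_i),C_i(w,\x)\}$, where $C_i(w,\x)\ge w+\ell$ and the process $C_i(\cdot,\x)$ is independent of the external infection times of the partnership.
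\end{assumption}

The escape probability $Q_\x(w,t)=\Pr(C_i(w,\x)>t)$ may depend freely on both treatments, calendar time, and time since infection. For $w<t$, let $H_\x(w,t)$ be the observed density of $\{T_j\in dw,\,T_i>t\}$ under treatments $\x$, and let $D_{yx}(w,t)=-\partial R_{yx}(w,t)/\partial w$.

\begin{cor}[Identification of controlled and natural effects]\label{cor:effects}
Consider models satisfying Assumptions \ref{as:latent}--\ref{as:trans}. Suppose the true external hazards given $U$ are positive and integrable, and every critical lag is smaller than $\ell$. Then for almost every $w<t$, $Q_\x(w,t)=H_\x(w,t)/D_{x_jx_i}(w,t)$ is identified, and so are
\begin{align*}
\E[Y_i(t;w,\x)]&=1-R_{x_ix_i}(0,t)\,Q_\x(w,t),\\
\E[Y_i(t;W_j(y),\x)]&=1-R_{yx_i}(t,t)-\int_0^tQ_\x(w,t)D_{yx_i}(w,t)\,dw .
\end{align*}
Conversely, Theorem \ref{thm:id}(ii) remains true within this class of models if, for every $\lambda>\ell$, the true transmission hazard $-\partial_t\log Q_\x(w,t)$ is bounded away from zero on $t-w\ge\lambda$.
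\end{cor}

Assumption \ref{as:trans} fails if $U$ also affects transmission, as crowding might. The natural infectiousness effect
\[ \IE(t,x_i)=\E[Y_i(t;W_j(0),(x_i,1))-Y_i(t;W_j(0),(x_i,0))] \]
can still be bounded. Write $f_y(w)$ for the density of $W_j(y)$ given $U$.

\begin{thm}[Infectiousness when transmission is also confounded]\label{thm:ie}
Suppose Assumptions \ref{as:latent}--\ref{as:rand} hold, each process $T_i(\cdot,\x)$ is independent of $(W_j(0),W_j(1))$ given $U$, and each $w\mapsto f_y(w)$ is continuous in $L^2(U)$. Let $d_{yz}(w)$ be the observed density of $(T_1,T_2)$ at $(w,w)$ given $\X=(y,z)$, and suppose $d_{11}>0$. Then
\[ \left|\IE(t,x_i)-\int_0^t\left\{H_{(x_i,0)}(w,t)-\frac{d_{01}(w)}{d_{11}(w)}H_{(x_i,1)}(w,t)\right\}dw\right|
\le\int_0^t\left\{d_{00}(w)-\frac{d_{01}(w)^2}{d_{11}(w)}\right\}^{1/2}dw . \]
\end{thm}

The rates of near-simultaneous infection in the different arms supply both the weights for vaccinated index cases and a bound on the bias left after weighting.

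\section{Comparison to identification under independence}

We now ask what the formula of \cite{clc} recovers when exposure is shared. Consider partnerships whose members have the same treatment, and drop it from the notation. Let $r(t)=\Pr(T_1>t,T_2>t)^{1/2}$. When infection times have densities, the two partners contribute equally to the hazard of the first infection, so Lemma 1 of \cite{clc} gives $1-r(t)$ as the external risk. This is also the community risk implied by the household model of Longini and Koopman \cite{longini}.

\begin{thm}\label{thm:cos}
Suppose Assumptions \ref{as:latent}--\ref{as:rand} hold and $r(\tau)>0$. For $0=t_0<\dots<t_n=t$ with spacings at most $\ell$, define the observable angle
\[ \Theta=\sum_{k=1}^n\arccos\frac{R(t_{k-1},t_k)}{r(t_{k-1})\,r(t_k)} . \]
Then
\[ r(t)\cos\bigl(\min\{\Theta,\pi/2\}\bigr)\le\Pr(W_i>t)\le r(t). \]
Moreover, $W_1$ and $W_2$ are independent if and only if $R(s,t)=r(s)r(t)$ throughout the band.
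\end{thm}

So assuming independence can only overstate the attributable effect, and it does so by at most $r(t)\Theta^2/2$. Within our model, independence is equivalent to an identity among observed probabilities. The lower bound is the triangle inequality for angles, a familiar tool in matrix completion \cite{barrett}.

None of this is available without a delay, even in the simplest transmission model.

\begin{prop}\label{prop:zero}
Suppose each partner has constant hazard $\mu>0$ until the other is infected, and hazard $\mu+\gamma$ immediately afterwards, with $\gamma>0$. The resulting distribution of $(T_1,T_2)$ is also produced by a model that satisfies Assumption \ref{as:shared} and has $T_i=W_i$.
\end{prop}

This is a two-person counterpart of the equivalences in \cite{feller,hawkescox}. If the rise in hazard is postponed by any known $\ell>0$, then $U$ is still constant in the true model, and Corollary \ref{cor:examples}(a) rules out the explanation without contagion.

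\section{Confidence intervals}

An analyst does not have to decide from a sample whether $\ell>\ell^*$. Condition on the assignments, and suppose each arm has at least $N$ partnerships. Let $\hat R_{xy}(s,t)$ be the proportion in arm $(x,y)$ with $T_1>s$ and $T_2>t$. By the inequality of Kiefer and Wolfowitz \cite{kiefer}, the maximal error of a bivariate empirical survival function exceeds $zN^{-1/2}$ with probability at most $c_1e^{-c_2z^2}$, for universal positive $c_1,c_2$. Choose $\delta_N=z_\alpha N^{-1/2}$ so that, with probability at least $1-\alpha$, this error is at most $\delta_N$ in all arms. Define
\[ I_N=\bigl\{R'_{xy}(s,t):\ R'\in\cM,\ |R'-\hat R|\le\delta_N\text{ on the band, in every arm}\bigr\}. \]

\begin{thm}[Validity and adaptation]\label{thm:ci}
Suppose Assumptions \ref{as:latent}--\ref{as:rand} hold. There is an event of probability at least $1-\alpha$ on which the following hold for every $x,y,s,t$.
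\begin{enumerate}
\item[(i)] The interval $I_N$ contains the identified set for $R_{xy}(s,t)$.
\item[(ii)] If $R$ is continuous, the endpoints of $I_N$ are within $o(1)$ of the endpoints of the identified set.
\item[(iii)] The length of $I_N$ is $O(N^{-1/2})$ if the true model is as in Corollary \ref{cor:examples}(c) with $\lambda<\ell$. It is at most $N^{-1/2+o(1)}$ if the true model is as in Corollary \ref{cor:examples}(a) with bounded frailties.
\end{enumerate}
The bounds in (ii) and (iii) are nonrandom, and may depend on the true model and on $\alpha,\ell,s,t$. Parts (i) and (iii) remain true if $\cM$ is enlarged to all positive semidefinite kernels in the definition of $I_N$.
\end{thm}

The same interval is used in every case, with no choice of the number of classes or of a frailty family. Restricting the enlarged problem to a finite grid of times gives a semidefinite program, for which (i) still holds at the grid points.

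Proposition \ref{prop:zero} suggests that precision must deteriorate as $\ell$ decreases. The next result gives the exact order.

\begin{thm}[The cost of not assuming independence]\label{thm:price}
Let $\cX=\{0\}$ and $0<\alpha\le1/4$. Call a confidence interval for $\Pr(W_i\le\tau)$, based on $N$ partnerships, \emph{valid} if it has coverage at least $1-\alpha$ under every model satisfying Assumptions \ref{as:latent}--\ref{as:rand}. Let $\mathcal P_0$ consist of those models in which $U$ is constant and the external hazard lies in $[h_0,h_1]$. There are $0<c\le c'<\infty$, depending only on $(h_0,h_1,\tau,\alpha)$, such that for all $N$ and $\ell\in(0,\tau]$:
\begin{enumerate}
\item[(i)] some valid interval has expected length at most $c'\min\{1,(N\ell)^{-1/2}\}$ throughout $\mathcal P_0$;
\item[(ii)] every valid interval has expected length at least $c\min\{1,(N\ell)^{-1/2}\}$ at every model in $\mathcal P_0$.
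\end{enumerate}
\end{thm}

The effective sample size is thus the number of partnerships with two infections less than $\ell$ apart. By \eqref{eq:ace}, the upper bound also holds for $\ACE$.

\section{Application: a hypothetical household study}

Consider untreated pairs tested weekly for $\tau=8$ weeks, for an infection with a latent period of at least $\ell=2$ weeks. Let the external hazard be $hV$ per week, with $h=0.05$ and a shared frailty $V$ that is exponential with mean one. Then $R(s,t)=1/\{1+h(s+t)\}$. The following are population values, and they do not depend on how transmission proceeds after the latent period.

The external risk at eight weeks is $1-1/1.4=0.286$. Assuming independence gives $1-1.8^{-1/2}=0.255$. If the infection were not transmissible at all, that analysis would attribute about $11\%$ of infections to partners. Theorem \ref{thm:cos}, with visits two weeks apart, places the external risk between $0.255$ and $0.287$.

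Theorem \ref{thm:bounds} does better with the weekly visits. Take $J_k=\{k,k+1\}$ for $0\le k\le7$, and extrapolate linearly:
\[ p_k=(k+1)[k]-k[k+1],\qquad q_k=(8-k)[k+1]-(7-k)[k]. \]
The increments $p_{k-1}-p_k$ and $q_k-q_{k-1}$ are $k$ and $8-k$ times the second difference $[k-1]-2[k]+[k+1]$, whose squared norm is
\[ e_k^2=\frac{24h^4}{\prod_{m=-2}^{2}\{1+h(2k+m)\}} . \]
Hence $B=\sum_{1\le m<k\le7}m(8-k)e_me_k\approx0.0041$. The resulting interval has width about $0.008$ and contains the true risk, so it excludes the value obtained under independence. Computing it uses only the observed distribution. With exact infection times, Corollary \ref{cor:examples}(a) reduces the identified set to a point.

\section{Discussion}

In a symmetric partnership with a latent period, the two partners act for a short time as replicate measurements of their shared exposure. This makes it possible to check the independence assumption of \cite{clc}, to bound the error when it fails, and, above the critical lag, to remove the error altogether. Theorem \ref{thm:id} does not settle the boundary case $\ell=\ell^*$.

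The main limitation is symmetry. Assumption \ref{as:shared} is stronger than exchangeability of the labels. It is natural for twins or roommates, and doubtful when the partners have distinct roles and respond differently to the unmeasured exposure. The latent period must also be a true minimum, and every infection must be recorded. Theorem \ref{thm:price} shows that the approach is expensive when this period is short relative to follow-up, as it would be in an HIV vaccine trial.

Exposure that is continually renewed by random shocks can leave only bounds, and these may be wide. Restrictions on transmission, such as dependence only on time since infection, could narrow them. Finally, an individual trait that affects both a person's external risk and that person's infectiousness is allowed in the analysis of $\ACE$, but not in Corollary \ref{cor:effects} or Theorem \ref{thm:ie}. That source of selection bias \cite{halloran} is a separate problem from shared exposure.

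\appendix
\section{Proofs}

For a pair of times, let $\Phi(t_1,t_2)$ be the pair obtained by replacing with $\infty$ any coordinate that is at least $\min(t_1,t_2)+\ell$. Write $T=(T_1,T_2)$ and $W=(W_1(X_1),W_2(X_2))$.

\begin{proof}[Proof of Lemma \ref{lem:band}]
By Assumptions \ref{as:latent} and \ref{as:rand}, $T_i=W_i$ if $W_i<W_j+\ell$, and $T_i\ge W_j+\ell$ otherwise. These relations, for $i=1,2$, are equivalent to $\Phi(T)=\Phi(W)$.

Let $(s,t)$ be in the band. If $t_1>s$ and $t_2\ge t_1+\ell$, then $t_2>t$, and similarly with the coordinates exchanged. So applying $\Phi$ does not change whether the event $\{t_1>s,\,t_2>t\}$ occurs. Together with randomization, this proves the identity.

These events form a $\pi$-system, because the coordinatewise maximum of two points of the band is in the band. They also determine $\Phi$ measurably. Indeed, the supremum of the values of $t$ for which some such event occurs is $\min(t_2,t_1+\ell,\tau)$. If $t_1+\ell>\tau$, the event with $(s,t)=(\tau-\ell,\tau)$ shows whether $t_2=\infty$. The same holds with the coordinates exchanged. Consequently, the values of a joint survival function on the band determine the law of $\Phi$.

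Now let $R'\in\cM$ agree with $R$ on the band, and generate $U'$ and $W'_i(\cdot)$ with kernel $R'$. In each arm $\x$, $\Phi(W')$ has the observed law of $\Phi(T)$. Draw $T'$ from the observed conditional law of $T$ in that arm given $\Phi(T)=\Phi(W')$. Then $T'$ has the observed law and $\Phi(T')=\Phi(W')$. Set $T'_i(w,\x)=T'_i$ for $w=W'_j(x_j)$, and $T'_i(w,\x)=W'_i(x_i)$ for other $w$. Drawing $\X$ independently completes the model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Write $u=S_x(s)$ and $v=S_y(t)$.

\emph{Parts (i) and (iii).} Let primes refer to another model with the same observed distribution. By Lemma \ref{lem:band}, for every interval $I$ of length at most $\ell$ the map $S_z(r)\mapsto S'_z(r)$, $r\in I$, extends to a linear isometry $\Pi_I:\cH(I)\to\cH'(I)$. If $J\subset I$, then $\Pi_J$ is the restriction of $\Pi_I$.

Choose $\lambda\in(\ell^*,\ell)$ and put $J_a=[a,a+\lambda]$ for $a\in[s,t-\lambda]$. Define
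\[ \mathcal A=\{a: u\in\cH(J_c)\text{ for all }c\in[s,a]\},\qquad
\mathcal B=\{b: v\in\cH(J_c)\text{ for all }c\in[b,t-\lambda]\}. \]
These are intervals containing $s$ and $t-\lambda$ respectively. By Definition \ref{def:lag}, $\lambda$ is insufficient exactly when some point of $[s,t-\lambda]$ lies in neither. Hence $\mathcal A\cup\mathcal B=[s,t-\lambda]$.

We have $\Pi_{J_s}u=u'$. If $a,c\in\mathcal A$ and $|a-c|\le\ell-\lambda$, then $J_a$ and $J_c$ lie in one interval $I$ of length at most $\ell$, and $\Pi_{J_a}u=\Pi_Iu=\Pi_{J_c}u$. Finitely many such steps give $\Pi_{J_a}u=u'$ for all $a\in\mathcal A$. Likewise $\Pi_{J_b}v=v'$ for all $b\in\mathcal B$. In particular $\mathcal A\subset\mathcal A'$ and $\mathcal B\subset\mathcal B'$. So $\lambda$ is not insufficient in the second model, whose critical lag is therefore at most $\lambda<\ell$. This proves (iii).

Since the nonempty sets $\mathcal A$ and $\mathcal B$ cover an interval, there are $a\in\mathcal A$ and $b\in\mathcal B$ with $|a-b|\le\ell-\lambda$. For an interval $I\supset J_a\cup J_b$ of length at most $\ell$, we get $\ip{u'}{v'}=\ip{\Pi_Iu}{\Pi_Iv}=\ip{u}{v}$. This proves (i).

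\emph{Part (ii).} Choose $\lambda\in(\ell,\ell^*)$, and take $a\le b$ as in Definition \ref{def:lag}. Necessarily $s<a$ and $b+\lambda<t$. Choose unit vectors $e\perp\cH(J_a)$ and $\bar e\perp\cH(J_b)$ in $L^2(U)$ with $\ip{u}{e}>0$ and $\ip{v}{\bar e}>0$.

First we construct two processes with the correct inner products on the band. Let $\xi$ be a uniform random sign independent of $U$. The maps
\[ O^{\pm}g=g+\ip{g}{e}(\pm\xi-e),\qquad \bar Og=g+\ip{g}{\bar e}(\xi-\bar e) \]
are isometries from $L^2(U)$ into $L^2(U,\xi)$. They fix $\cH(J_a)$ and $\cH(J_b)$ respectively. Put
\[ G^\pm_z(r)=\begin{cases} O^\pm S_z(r), & r<a,\\ S_z(r), & a\le r\le b+\lambda,\\ \bar OS_z(r), & r>b+\lambda.\end{cases} \]
Then $G^\pm=O^\pm S$ on $[0,a+\lambda]$, $G^\pm=S$ on $[a,b+\lambda]$, and $G^\pm=\bar OS$ on $[b,\tau]$. Any two times at most $\lambda$ apart lie in one of these intervals. So the second-moment kernel $K^\pm$ of $G^\pm$ equals $R$ at all lags up to $\lambda$. On the other hand,
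\begin{equation}\label{eq:diff}
K^+_{xy}(s,t)-K^-_{xy}(s,t)=2\ip{u}{e}\ip{v}{\bar e}>0 .
\end{equation}

The paths of $G^\pm$ need not be survival functions, or even uniformly bounded. We next remove both defects. Fix a sign and omit it. Let $L$ be the largest of the supremum norms and Lipschitz constants of the paths $G_z$. By regularity the paths of $S_z$ are uniformly Lipschitz. The functions $\ip{S_z(r)}{e}$ and $\ip{S_z(r)}{\bar e}$ are therefore Lipschitz, and they vanish at $r=a$ and $r=b+\lambda$ respectively. Thus $L$ is at most a constant times $1+|e|+|\bar e|$, and $0<M^2:=\E L^2<\infty$. Let $\hat G$ have the law of $MG/L$ under the probability measure with density $L^2/M^2$. It has the same kernel $K$, and its paths are bounded by $M$ and are $M$-Lipschitz. Also $\hat G_z(0)$ does not depend on $z$.

Take $S$, $\hat G$ and a further uniform sign $\xi'$ to be independent, and set
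\[ F_z(r)=\sqrt{1-\varepsilon}\,S_z(r)+\sqrt\varepsilon\,\xi'\hat G_z(r). \]
This process has kernel $(1-\varepsilon)R+\varepsilon K$. By regularity, $S_z\ge e^{-h_1\tau}$ and $-dS_z/dr\ge h_0e^{-h_1\tau}$. For small $\varepsilon>0$, both $F_z$ and $-dF_z/dr$ therefore lie between positive constants. The common initial value $F(0)$ satisfies $\E F(0)^2=1$. Under the probability measure with density $F(0)^2$, the functions $F_z/F(0)$ are random survival functions of a regular model, with kernel
\[ R^\pm=(1-\varepsilon)R+\varepsilon K^\pm . \]
Both kernels belong to $\cM$ and equal $R$ on the band. By Lemma \ref{lem:band} both are compatible with the observed distribution, and by \eqref{eq:diff} they differ at the entry in question.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
Let $J$ be a nondegenerate interval and let $g\in L^2(U)$ be orthogonal to $\cH(J)$.

In (a), the function $c\mapsto\E[ge^{-cV_x}]$ is analytic for $c>0$, is continuous at zero, and vanishes on the nondegenerate interval $A_x(J)$. It vanishes for all $c\ge0$, so $g$ is orthogonal to every $S_x(t)$. Hence every $S_x(t)$ belongs to $\cH(J)$. In (b), apply the same reasoning to $t\mapsto\ip{g}{S_x(t)}$. In (c), linear independence forces $g=0$ when $J$ has length $\lambda$.

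In (d), the constant $1=\{S_1(r)-\theta S_0(r)\}/(1-\theta)$ belongs to every $\cH(J)$.

In (e), let $V_k$ be the hazard on $(k-1,k]$ and take $J=[1,t-1]$. Then $\cH(J)$ is contained in $e^{-V_1}L^2(V_2,\dots,V_{t-1})$, which is closed by independence. This space contains neither $S_0(0)=1$, since $V_1$ is nondegenerate, nor $S_0(t)$, since $V_t$ is nondegenerate. So $t-2$ is insufficient.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
Each inner product and norm in $\bar R$ and $B$ involves times in a single $J_{k-1}\cup J_k$, and is observed by Lemma \ref{lem:band}. Summing first over $m$ and then over $k$,
\[ \sum_{1\le m<k\le n}\ip{p_{m-1}-p_m}{q_k-q_{k-1}}=\sum_{k=2}^n\ip{p_0-p_{k-1}}{q_k-q_{k-1}}=\ip{p_0}{q_n}-\bar R . \]
Apply the Cauchy--Schwarz inequality to each term on the left. The inequality uses only that $R$ is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:effects}]
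The relation $\Phi(T)=\Phi(W)$ preserves the time and identity of the first infection. So the events $\{T_j\le t<T_i\}$ and $\{W_j\le t<T_i\}$ coincide, and $T_j=W_j$ on them. By randomization, for $w<t$,
\begin{equation}\label{eq:H}
H_\x(w,t)\,dw=\Pr\bigl(W_j(x_j)\in dw,\ T_i(W_j(x_j),\x)>t\bigr).
\end{equation}
Under Assumption \ref{as:trans} this gives $H_\x=Q_\x D_{x_jx_i}$. Here $D_{x_jx_i}(w,t)=\E[f_{x_j}(w)S_{x_i}(t)]$ is positive for almost every $w$. All of $R$ is identified by Lemma \ref{lem:band} and Theorem \ref{thm:id}, hence so is $Q_\x$. The formula for the controlled outcome follows from independence of $C_i$ and $W_i$. For the natural outcome, split the event of escaping infection according to whether $W_j(y)>t$ or $W_j(y)\in dw$ with $w\le t$.

For the converse, take the kernels $R^\pm$ from the proof of Theorem \ref{thm:id}(ii), with derivatives $D^\pm$. Define $Q^\pm_\x=Q_\x D_{x_jx_i}/D^\pm_{x_jx_i}$. The function $D$ is bounded below and uniformly Lipschitz in $t$. The difference $D^\pm-D$ is $\varepsilon$ times a bounded function that is uniformly Lipschitz in $t$, and it vanishes for $t-w<\lambda$. So $\log(D/D^\pm)$ vanishes there and has Lipschitz constant $O(\varepsilon)$ in $t$. For small $\varepsilon$, the lower bound on the transmission hazard makes $Q^\pm_\x(w,\cdot)$ a nonincreasing survival function that equals $Q_\x(w,\cdot)$ before $w+\lambda$. Draw transmission times with these laws, independently of the external times. The resulting models satisfy Assumption \ref{as:trans}. They reproduce $H_\x$ for both orders of infection and the probability of no infection, and these determine the observed distribution.
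\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ie}]
By Lemma \ref{lem:band}, the observed density near the diagonal has the continuous version $\ip{f_y(w)}{f_z(w')}$, so $d_{yz}(w)=\ip{f_y(w)}{f_z(w)}$. Let $k_y(w)=\Pr(T_i(w,(x_i,y))>t\mid U)$. Conditional independence and \eqref{eq:H} give $H_{(x_i,y)}(w,t)=\ip{f_y(w)}{k_y(w)}$. Since $k_0(w)=k_1(w)$ for $w>t$, we also have
\[ \IE(t,x_i)=\int_0^t\ip{f_0(w)}{k_0(w)-k_1(w)}\,dw . \]
The expression inside the absolute value in the theorem is therefore $-\int_0^t\ip{f_0-(d_{01}/d_{11})f_1}{k_1}\,dw$. Now use $\|k_1\|\le1$ and $\|f_0-(d_{01}/d_{11})f_1\|^2=d_{00}-d_{01}^2/d_{11}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cos}]
We have $r(t)=\|S(t)\|$, and the $k$th term of $\Theta$ is the angle between $S(t_{k-1})$ and $S(t_k)$. Let $\varphi$ be the angle between $S(0)=1$ and $S(t)$. It is at most $\pi/2$ by nonnegativity, and at most $\Theta$ by the triangle inequality on the unit sphere. The bounds follow from $\Pr(W_i>t)=r(t)\cos\varphi$.

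If $R(s,t)=r(s)r(t)$ on the band, all these angles vanish. Every $S(t)$ is then nonrandom, which gives independence. Conversely, independence gives $\E S(t)^2=(\E S(t))^2$, so $S(t)=r(t)$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
Let $\nu$ be Lebesgue measure on $[0,\tau]$ plus a unit mass at $\infty$, and write $\bar t=\min(t,\tau)$. The density of $(T_1,T_2)$ with respect to $\nu\otimes\nu$ is
\[ m_k\exp\{-\mu(\bar t_1+\bar t_2)-\gamma|\bar t_1-\bar t_2|\}, \]
where $k$ is the number of infections and $(m_0,m_1,m_2)=(1,\mu,\mu(\mu+\gamma))$. These are the moments of a gamma variable $V$ with shape $\mu/\gamma$ and scale $\gamma$. For an independent standard Brownian motion $\beta$, the process $\zeta(t)=\sqrt\gamma\{\beta(t+\tau)-\beta(t)\}$ has covariance $\gamma(\tau-|s-t|)$ on $[0,\tau]$. So the density is proportional to $\E[g(t_1)g(t_2)]$, where
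\[ g(t)=V^{\ind{t\le\tau}}\exp\{\zeta(\bar t)-\mu\bar t\}. \]
Put $Z=\int g\,d\nu$. Draw $U=(V,\zeta)$ from its law reweighted by $Z^2/\E Z^2$, and then draw $W_1,W_2$ independently with density $g/Z$. This reproduces the distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
Work on the event that $|\hat R-R|\le\delta_N$ on the band in every arm. Let $I(\delta)$ be the set of values $R'_{xy}(s,t)$ over kernels $R'\in\cM$ within $\delta$ of $R$ on the band. By Lemma \ref{lem:band}, $I(0)$ is the identified set. On our event $I(0)\subset I_N\subset I(2\delta_N)$, and all three sets are intervals by convexity. This proves (i).

For (ii), let $R^k\in\cM$ converge to $R$ uniformly on the band. It suffices to find a subsequence that converges pointwise to a member of $\cM$. Each $R^k$ is generated by a random family, indexed by $\cX$, of probability measures on the compact space $[0,\tau]\cup\{\infty\}$, with $\infty$ isolated. Along a subsequence these families converge in distribution. Let $S^\infty$ and $R^\infty$ be the survival functions and kernel of the limit. Then $R^k\to R^\infty$ whenever each time argument either equals $\tau$ or is not an atom of the limiting mean measures. This excludes countably many times. So $R^\infty_{xx}(r,r)=R_{xx}(r,r)$ on a dense set containing $\tau$, and everywhere by right continuity. Thus $\E S_x^\infty(r)^2$ is continuous and equals one at zero, and the mean measures have no atoms in $[0,\tau]$. It follows that $R^\infty\in\cM$ and that convergence holds at every point.

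For (iii), we may assume $t-s>\ell$. Take a chain and predictors as in Theorem \ref{thm:bounds}. Suppose that the absolute values of the coefficients of each predictor sum to at most $M$, and that every increment $p_{k-1}-p_k$ and $q_k-q_{k-1}$ has norm at most $\epsilon$ under $R$. Let $R'$ be any positive semidefinite kernel within $\delta$ of $R$ on the band. Replacing $R$ by $R'$ changes $\bar R$ by at most $2nM^2\delta$, and changes the squared norm of each increment by at most $4M^2\delta$. Applying Theorem \ref{thm:bounds} to both kernels gives
\begin{equation}\label{eq:stable}
|R'_{xy}(s,t)-R_{xy}(s,t)|\le n^2\epsilon^2+4n^2M^2\delta .
\end{equation}

Fix a chain of intervals of a common length $\lambda<\ell$, and take $\delta=2\delta_N$. In the finite-class case each $\cH(J_k)$ is the whole finite-dimensional space $L^2(U)$. Every $p_k$ can then represent $S_x(s)$ exactly, and every $q_k$ can represent $S_y(t)$. So $\epsilon=0$ with $M$ fixed, and \eqref{eq:stable} is $O(N^{-1/2})$.

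In the frailty case, let $V_x\le\bar V$ and $A_x(\tau)\le\bar A$, and let $d>0$ be the least length of the intervals $A_x(J_k)$. For $k\ge1$, choose $K$ times in $J_k$ whose images are equally spaced across $A_x(J_k)$. Let $p_k$ be the Lagrange interpolant of $c\mapsto e^{-cV_x}$ at these images, evaluated at $c=A_x(s)$. Its coefficients are nonrandom, and their absolute values sum to at most
\[ \left(\frac{\bar A(K-1)}{d}\right)^{K-1}\sum_{m=0}^{K-1}\frac1{m!\,(K-1-m)!}\le\left(\frac{2e\bar A}{d}\right)^{K-1}. \]
By the interpolation remainder formula, the vector it represents differs from $S_x(s)$ by at most $(\bar V\bar A)^K/K!$. Construct $q_k$ in the same way for $k<n$. With $K=\lceil\log N/\log\log N\rceil$ we have $M=N^{o(1)}$ and $\epsilon\le N^{-1+o(1)}$, and \eqref{eq:stable} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
Constants in $O(\cdot)$ depend only on $(h_0,h_1,\tau,\alpha)$.

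\emph{Part (i).} Put $n=\lceil\tau/\ell\rceil$ and $t_k=k\tau/n$. If $N<\max(n,4)$, use the interval $[0,1]$. Otherwise split the sample into two nearly equal parts. In the first part, let $\hat\eta_k$ be the proportion with $T_1\le t_k$ among partnerships with both members uninfected at $t_{k-1}$, or zero if there are none. Condition on this part, and define
\[ \psi_k(t)=\ind{t>t_k}-(1-\hat\eta_k)\ind{t>t_{k-1}},\qquad \Psi=\sum_{k=1}^n\psi_k(T_1)\psi_k(T_2). \]
By Lemma \ref{lem:band}, in every model the conditional mean of $\Psi$ is $\Delta=\sum_k\epsilon_k^2$, where $\epsilon_k=\|S(t_k)-(1-\hat\eta_k)S(t_{k-1})\|$. If $r(\tau)>0$, the sine of the angle between $S(t_{k-1})$ and $S(t_k)$ is at most $\epsilon_k/r(\tau)$, so the angle is at most $\pi\epsilon_k/\{2r(\tau)\}$. Theorem \ref{thm:cos} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gap}
0\le r(\tau)-\Pr(W_i>\tau)\le 2n\Delta/r(\tau).
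\end{equation}

Let $\rho=\sum_k\hat\eta_k^2$, and let $E$ be the event that both infections fall in the same bin $(t_{k-1},t_k]$. Terms of $\Psi$ before the bin of the first infection equal $\hat\eta_k^2$, and terms after it vanish. Hence $|\Psi|\le\rho+\sqrt\rho+\mathbf 1_E$, which is at most $b:=\rho+\sqrt\rho+1$. The empirical Bernstein inequality \cite[Theorem 4]{maurer} states that for $N'\ge2$ independent copies, with sample mean $\bar\Psi$ and sample variance $\hat v$,
\[ \Delta\le\Delta^+:=|\bar\Psi|+\sqrt{\frac{2\hat v\log(4/\alpha)}{N'}}+\frac{14\,b\log(4/\alpha)}{3(N'-1)} \]
with probability at least $1-\alpha/2$. Compute $\Delta^+$ from the second part. Hoeffding's inequality for the proportion with no infection gives an interval $[r_-,r_+]$ for $r(\tau)$ with coverage at least $1-\alpha/2$. By \eqref{eq:gap},
\[ [\,r_--2n\Delta^+/r_-,\ r_+\,]\cap[0,1] \]
is a valid interval for $\Pr(W_i>\tau)$, with lower limit zero if $r_-=0$. Subtracting it from one gives the required interval.

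Now take a model in $\mathcal P_0$. Given a positive number at risk, $\hat\eta_k$ is a binomial proportion with mean $\eta_k=1-S(t_k)/S(t_{k-1})=O(1/n)$. The number at risk is binomial with success probability at least $e^{-2h_1\tau}$. Therefore $\E(\hat\eta_k-\eta_k)^2=O(1/(nN))$. Since $\epsilon_k\le|\hat\eta_k-\eta_k|$, we get $\E\Delta=O(1/N)$, and since $n\le N$ we get $\E\rho=O(1/n)$. Also $\Pr(E)=O(1/n)$ by Lemma \ref{lem:band}. The conditional standard deviation of $\Psi$ is at most $\rho+\sqrt\rho+\Pr(E)^{1/2}$, which has expectation $O(n^{-1/2})$. Thus $\E\Delta^+=O((nN)^{-1/2})$. Outside an event of probability exponentially small in $N$, $r_-$ is bounded away from zero and $r_+-r_-=O(N^{-1/2})$. The expected length is $O(\sqrt{n/N})=O((N\ell)^{-1/2})$.

\emph{Part (ii).} We use a two-point argument, as in \cite{low}. Fix $P\in\mathcal P_0$, with external survival function $r$ and hazard $h$. For $\omega>0$ below a constant, let $U'$ choose with equal probability between the survival functions
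\[ S_\pm(t)=r(t)(\cos\omega t\pm\sin\omega t), \]
which are positive and decreasing because $h\ge h_0$. The kernel is $R'(s,t)=r(s)r(t)\cos\omega(t-s)$. The external risk at $\tau$ differs from its value under $P$ by $r(\tau)(1-\cos\omega\tau)$, which is at least a constant times $\omega^2$. Complete the model $P'$ as in the proof of Lemma \ref{lem:band}, drawing $T'$ given $\Phi(W')$ from the conditional law under $P$. The likelihood ratio of the observed data then equals that of $\Phi$.

This ratio is one if neither partner is infected. For two infections at $s<t$ with $u=t-s<\ell$, differentiating $R'$ in both arguments shows that it is
\[ \cos\omega u+\frac{\omega\{h(s)-h(t)\}\sin\omega u+\omega^2\cos\omega u}{h(s)h(t)}=1+O(\omega^2). \]
Such outcomes have probability $O(\ell)$. If $\Phi$ records a single infection at $s$, put $u=\min(\ell,\tau-s)$. Differentiating in the first argument shows that the ratio is
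\[ \cos\omega u-\frac{\omega\sin\omega u}{h(s)}=1+O(\omega^2\ell). \]
The chi-squared divergence for one partnership is therefore $O(\omega^4\ell)$.

Take $\omega^2=c_0\min\{1,(N\ell)^{-1/2}\}$, with $c_0$ small enough that the laws of the two samples are within $1/4$ in total variation. Under $P$, a valid interval then contains both values of the external risk with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is at least a constant times $\omega^2$.
\end{proof}

\end{document}
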